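# Extending Operators That Are Lipschitz with Respect to a Bregman Distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we ask whether an operator that is Lipschitz with respect to a Bregman distance extends from its domain to the whole space. We first prove that two uniformly convex and uniformly smooth spaces on the same complex interpolation scale have equivalent Bregman distances, for powers of the norm, after a nonlinear change of variables. If the scale contains a Hilbert space, these distances are equivalent to squared Hilbert distances, and the operators extend. This covers $L^p$ and the Schatten classes for $1<p<\infty$ and, after renorming, all superreflexive function lattices. We also prove that Kirszbraun's theorem holds with no loss in the constant when the target carries a symmetrized Bregman distance and satisfies a compactness condition. Consequently, every closed convex subset of $\ell_p$ is a Lipschitz retract for the Bregman distance of $\frac1p\|\cdot\|^p$. On $\mathbb R^n$, we characterize the Bregman distances from which maps into all such targets extend. A planar example shows that extension can fail under the usual hypotheses on the Bregman function.

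**Keywords:** Bregman distance; Kirszbraun theorem; complex interpolation; Markov type; variational inequality

## 1. Introduction

In 1934, Kirszbraun [1] proved that a Lipschitz map between subsets of Euclidean spaces extends to the whole space with the same constant. His theorem holds in all Hilbert spaces. Extensions of this kind are needed by some methods for the variational inequality problem:

$$\text{find } z\in C \text{ such that } \langle Az,y-z\rangle\ge0\quad\text{for all } y\in C. \tag{1}$$

Here $C$ is a closed convex subset of a real reflexive Banach space $E$, and $A:C\to E^*$.

In 2011, Censor et al. [2] introduced the subgradient extragradient method for (1). Its iterates may leave $C$, so $A$ must be defined and Lipschitz on the whole space. In a Hilbert space, this can be arranged by composing $A$ with the metric projection. In 2021, Bokodisa et al. [3] formulated a Bregman version of the method in reflexive spaces. Their operator is given only on $C$, and their condition (B2) requires it to be Lipschitz with respect to a Bregman distance:

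$$D_{f^*}(Ax,Ay)\le L\,D_f(x,y),\qquad x,y\in C. \tag{2}$$

In [3], the left side is printed with $D_f$. We use the conjugate $f^*$ because $A$ takes values in $E^*$. Our extension results hold equally for maps into $E$ with $D_f$ on the left.

The iteration in [3] also evaluates $A$ outside $C$, which raises the following question.

**Question.** *Does an operator satisfying (2) on $C$ extend to one satisfying (2) on $E$, possibly with a larger constant?*

Composition with the Bregman projection does not work (Example 1). The analogous statements for norms are also discouraging. A closed subspace of a reflexive space is a Lipschitz retract only if it is complemented [4]. For $1<p<2$, Lipschitz maps from subsets of $L^p$ into $(L^p)^*$ need not extend [5].

Minty [6] generalized Kirszbraun's argument to functions that are convex in the unknown value. Ball [7] proved an extension theorem from spaces of Markov type 2 into 2-uniformly convex spaces, and Naor et al. [8] showed that it applies to 2-uniformly smooth domains. Mendel and Naor [9] treated metric targets that have metric Markov cotype and a Lipschitz barycenter map. These results do not apply directly to (2). The square root of a Bregman distance need not be equivalent to a metric, and its symmetrization need not be convex in either variable.

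On the other hand, the unit spheres of many Banach spaces are uniformly homeomorphic to Hilbert spheres. Odell and Schlumprecht [10] proved this for spaces with an unconditional basis and finite cotype. Daher [11] and, independently, Kalton constructed uniform homeomorphisms between the spheres of complex interpolation spaces; see [12] (Chapter 9). Hölder estimates for such maps were obtained in [13,14]. Those estimates lose an exponent, so they do not transfer Lipschitz conditions.

We show that no exponent is lost when the norm distance is replaced by the Bregman distance. Our results are as follows.

- For uniformly convex and uniformly smooth interpolation spaces, the Daher–Kalton map is bi-Lipschitz for the Bregman distances of powers of the norms, with an explicit constant (Theorem 1). The Question therefore has a positive answer for these distances on every scale containing a Hilbert space (Theorem 4).
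- Maps from subsets of Hilbert space into a convex set with a symmetrized Bregman distance extend with the same constant, under a compactness condition on the target (Theorem 2). Neither a triangle inequality nor a modulus of convexity is required of the target.
- For differentiable strictly convex $f$ on $\mathbb R^n$, maps into all such targets extend with bounded loss if and only if $\sqrt{D_f}$ is equivalent to a metric (Theorem 3).
- Under the hypotheses on $f$ in [3] alone, the answer is negative, even for a translation on a half-plane (Example 2).

We have not found these statements in the literature.

In what follows, $\langle\cdot,\cdot\rangle$ is the duality pairing. For $1<r<\infty$, we write $r'=r/(r-1)$ and $r^*=\max\{r,r'\}$.

## 2. Preliminaries

This section collects the definitions and the published results used in the proofs.

Let $f:E\to\mathbb R$ be convex and continuously differentiable. The Bregman distance and its symmetrization are

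$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,$$

$$S_f(x,y)=D_f(x,y)+D_f(y,x)=\langle\nabla f(x)-\nabla f(y),x-y\rangle .$$

Monotonicity of $\nabla f$ gives

$$S_f(x,x+\lambda v)\le\lambda S_f(x,x+v),\qquad 0\le\lambda\le1. \tag{3}$$

Whenever $f^*$ appears, we assume that it is also finite and continuously differentiable. Then $\nabla f^*=(\nabla f)^{-1}$ and

$$D_{f^*}(\nabla f(y),\nabla f(x))=D_f(x,y). \tag{4}$$

This assumption holds for $f=\frac1r\|\cdot\|^r$ on a uniformly convex and uniformly smooth space. It also holds for differentiable, strictly convex, supercoercive functions on $\mathbb R^n$.

**Definition 1.** The distance $D_f$ is *metrizable with distortion $\kappa$* if there is a metric $d$ on $E$ such that

$$d(x,y)^2\le D_f(x,y)\le\kappa\,d(x,y)^2,\qquad x,y\in E. \tag{5}$$

It is *Hilbertian with distortion $\kappa$* if one can take $d(x,y)=\|\Phi x-\Phi y\|$ for some map $\Phi$ from $E$ into a real Hilbert space.

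By a *couple*, we mean a compatible pair $(X_0,X_1)$ of reflexive complex Banach spaces whose intersection is dense in both. Let $\mathbb S=\{z:0<\operatorname{Re}z<1\}$. Let $\mathcal F$ and $\mathcal F_*$ be Calderón's spaces of analytic functions on $\mathbb S$ for $(X_0,X_1)$ and $(X_0^*,X_1^*)$, respectively. For $0<\theta<1$, the space $X_\theta=[X_0,X_1]_\theta$ consists of the values $F(\theta)$, $F\in\mathcal F$, with the quotient norm.

**Lemma 1** ([15], Lemma 4.2.3 and Corollary 4.5.2). *We have $X_\theta^*=[X_0^*,X_1^*]_\theta$ isometrically. Finite sums of scalar analytic functions times vectors of $X_0\cap X_1$ are dense in $\mathcal F$.*

For $F\in\mathcal F$ and $G\in\mathcal F_*$, it follows that $|\langle G(z),F(z)\rangle|\le\|F\|\|G\|$ on $\mathbb S$. The function $z\mapsto\langle G(z),F(z)\rangle$ is analytic, since it is a uniform limit of the analytic functions obtained from the dense class.

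The next statement is Harnack's inequality, transferred from the upper half-plane by $z\mapsto e^{i\pi z}$.

**Lemma 2.** *Let $0<\theta,\eta<1$, and let $K(\theta,\eta)$ be the larger of $\tan(\pi\eta/2)/\tan(\pi\theta/2)$ and its reciprocal. Every nonnegative harmonic function $u$ on $\mathbb S$ satisfies*

$$K(\theta,\eta)^{-1}u(\theta)\le u(\eta)\le K(\theta,\eta)\,u(\theta).$$

A *conjugation* of a couple is an antilinear involution of $X_0+X_1$ that acts isometrically on $X_0$ and $X_1$. Its fixed vectors in $X_\theta$ form the *real part* of $X_\theta$.

**Definition 2.** A real Banach space $E$ *lies on a Hilbertian scale* if there are a couple and $\theta,\eta\in(0,1)$ such that $X_\eta$ is a Hilbert space and $E$ is isometric to $X_\theta$, regarded as a real space, or to its real part.

In this situation, $X_\theta$ is uniformly convex and uniformly smooth. Indeed, by reiteration [16], either $\theta=\eta$ or $X_\theta$ interpolates between $X_\eta$ and an endpoint. Interpolation with one uniformly convex endpoint gives uniformly convex spaces [17]. The same argument applies to the dual couple.

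The spaces $L^p$ and the Schatten classes, $1<p<\infty$, lie on Hilbertian scales. So does every superreflexive Banach function lattice $E$ over a $\sigma$-finite measure, after renorming. To see this, renorm $E$ to be $p$-convex and $p'$-concave with constants one for some $1<p<2$ ([18], Sections 1.d and 1.f). Pisier's extrapolation theorem [19] then writes $E$ as a Calderón product $Y^{1-\vartheta}(L^2)^\vartheta$. Replacing $Y$ by an intermediate product, we may assume that it is reflexive. Lozanovskii's theorem [20] gives $Y^{1/2}(Y^*)^{1/2}=L^2$. These products coincide with complex interpolation spaces [21], so the complexified couple $(Y,Y^*)$ works with $\theta=\vartheta/2$ and $\eta=1/2$.

**Definition 3** ([7]). A metric space $(Z,d)$ has *Markov type 2 with constant $M\ge1$* if

$$\sum_{x,y\in V}m_x(P^k)_{xy}\,d(x,y)^2\le M^2k\sum_{x,y\in V}m_xP_{xy}\,d(x,y)^2$$

for every finite $V\subset Z$, every $k\ge0$, and every stochastic matrix $P$ on $V$ that is reversible with respect to positive weights $m_x$.

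**Lemma 3** ([22]). *Every doubling metric space has Markov type 2.*

**Lemma 4** ([23]). *Let $W$ be a nonempty compact convex subset of a Euclidean space. Let $\phi:W\times W\to\mathbb R$ be continuous in its first variable and concave in its second. Then some $w^*\in W$ satisfies $\phi(w^*,v)\le\sup_{w\in W}\phi(w,w)$ for all $v\in W$.*

**Definition 4.** Let $h$ be a convex, continuously differentiable function on a real Banach space, and let $Q$ be a nonempty convex subset of that space. We call $(Q,h)$ a *regular target* if $Q$ has a Hausdorff topology in which $S_h$ is jointly lower semicontinuous and every set $\{a\in Q:S_h(a,b)\le\rho\}$, with $b\in Q$ and $\rho\ge0$, is compact.

The following are regular targets.

- **(R1)** $Q$ is closed in $\mathbb R^m$ and $h$ is strictly convex. The sublevel sets are bounded because (3) gives $S_h(b,b+tv)\ge t\min_{|e|=1}S_h(b,b+e)$ for $|v|=1$ and $t\ge1$.
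- **(R2)** $Q$ is norm compact.
- **(R3)** $Q$ is closed in $\ell_p$, $1<p<\infty$, and $h=\frac1p\|\cdot\|^p$. Here we use the weak topology. The function $S_h$ is a sum of nonnegative weakly continuous coordinate terms, and $S_h(a,b)\ge(\|a\|^{p-1}-\|b\|^{p-1})(\|a\|-\|b\|)$.

## 3. Main Results

We first compare Bregman distances along an interpolation scale and then turn to extension.

**Theorem 1.** *Let $(X_0,X_1)$ be a couple and $0<\theta,\eta<1$. Suppose that $X_\theta$ and $X_\eta$ are uniformly convex and uniformly smooth, and put $K=K(\theta,\eta)$. There is a norm-preserving, positively homogeneous bijection $U:X_\theta\to X_\eta$ such that, for every $1<r<\infty$,*

$$K^{-1}D_\theta(x,y)\le D_\eta(Ux,Uy)\le K\,D_\theta(x,y),\qquad x,y\in X_\theta. \tag{6}$$

*Here $D_\theta$ and $D_\eta$ are the Bregman distances of $\frac1r\|\cdot\|^r$ on the underlying real spaces. The map $U$ commutes with every conjugation of the couple.*

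**Proof.** Let $F$ and $G$ belong to the unit balls of $\mathcal F$ and $\mathcal F_*$. Then

$$u_{F,G}(z)=1-\operatorname{Re}\langle G(z),F(z)\rangle$$

is nonnegative and harmonic on $\mathbb S$. By Lemma 2,

$$K^{-1}u_{F,G}(\theta)\le u_{F,G}(\eta)\le K\,u_{F,G}(\theta). \tag{7}$$

For a unit vector $x$, denote its unique norming functional by $x^*$. Call a sequence $(F_n,G_n)$ in these unit balls *adapted to $x$ at $\theta$* if $F_n(\theta)\to x$ and $G_n(\theta)\to x^*$ in norm. Such sequences exist by Lemma 1 and the definition of the quotient norms.

For an adapted sequence, (7) gives

$$\operatorname{Re}\langle G_m(\eta),F_n(\eta)\rangle\to1\qquad\text{as } m,n\to\infty.$$

Hence $\|F_n(\eta)+F_m(\eta)\|\to2$ and $\|G_n(\eta)+G_m(\eta)\|\to2$. Both $X_\eta$ and $X_\eta^*$ are uniformly convex. Therefore, $F_n(\eta)$ converges to a unit vector, which we call $Ux$, and $G_n(\eta)$ converges to $(Ux)^*$. Interlacing two adapted sequences shows that $Ux$ does not depend on the choice of sequence.

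The sequence $(F_n,G_n)$ is thus adapted to $Ux$ at $\eta$. Consequently, the same construction with $\theta$ and $\eta$ exchanged is a two-sided inverse of $U$ on the unit spheres.

Now let $x,y$ be unit vectors. Apply (7) with $F_n$ taken from a sequence adapted to $x$ and $G_n$ taken from a sequence adapted to $y$. In the limit,

$$K^{-1}\bigl(1-\operatorname{Re}\langle y^*,x\rangle\bigr)\le1-\operatorname{Re}\langle(Uy)^*,Ux\rangle\le K\bigl(1-\operatorname{Re}\langle y^*,x\rangle\bigr). \tag{8}$$

Extend $U$ by $U(\alpha x)=\alpha Ux$ for $\alpha\ge0$. For unit vectors $x,y$ and $\alpha,\beta\ge0$, we have

$$D_\theta(\alpha x,\beta y)=\Bigl(\frac{\alpha^r}{r}+\frac{\beta^r}{r'}-\alpha\beta^{r-1}\Bigr)+\alpha\beta^{r-1}\bigl(1-\operatorname{Re}\langle y^*,x\rangle\bigr),$$

and the same formula holds in $X_\eta$. The first term is nonnegative by Young's inequality and is unchanged by $U$. Thus, (8) implies (6).

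Finally, let $J$ be a conjugation. The functions $z\mapsto JF_n(\bar z)$ lie in the unit ball of $\mathcal F$, and their values at $\theta$ tend to $Jx$. They are therefore the first components of a sequence adapted to $Jx$. Evaluating at $\eta$ gives $UJx=JUx$. □

**Remark 1.** The map $U$ is the one of Daher and Kalton [11,12]; the new assertion is (6). The hyperbolic geometry of the strip has been used before to compare nearby interpolation spaces; see, for example, [24]. For $L^p$, the map $U$ is a normalized Mazur map, and estimates of the form (6) also follow from classical scalar inequalities of Stroock–Varopoulos type. The next lemma is an inequality of that kind.

**Lemma 5.** *Let $H$ be a real Hilbert space, $1<r<\infty$, and $h=\frac1r\|\cdot\|^r$. Put $m_r(a)=\|a\|^{r/2-1}a$ and $m_r(0)=0$. Then*

$$\frac1{2r^*}\|m_r(a)-m_r(b)\|^2\le D_h(a,b)\le2\|m_r(a)-m_r(b)\|^2 .$$

**Proof.** By continuity, we may assume that $a,b\ne0$. Let $c$ be the cosine of their angle, and put $\alpha=\|a\|^r$, $\beta=\|b\|^r$, and

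$$e(s)=s\alpha+(1-s)\beta-c\,\alpha^s\beta^{1-s}.$$

Then $D_h(a,b)=e(1/r)$ and $\|m_r(a)-m_r(b)\|^2=2e(1/2)$.

If $c\ge0$, then $e$ is concave and nonnegative on $[0,1]$. Hence $2\min\{s,1-s\}\,e(1/2)\le e(s)\le2e(1/2)$.

If $c<0$, then $e(s)$ lies between $s\alpha+(1-s)\beta$ and twice that number. Hence $\min\{s,1-s\}\,e(1/2)\le e(s)\le4e(1/2)$. □

**Corollary 1.** *Let $E$ lie on a Hilbertian scale with parameters $\theta,\eta$, and let $f=\frac1r\|\cdot\|^r$. Then $D_f$ is Hilbertian with distortion $\kappa=4r^*K(\theta,\eta)^2$, through a bijection $\Phi$ of $E$ onto a Hilbert space. For $r=2$, one can take $\kappa=K(\theta,\eta)^2$. The same distortion bounds hold for subspaces of quotients of $E$, without the assertion that $\Phi$ is onto.*

**Proof.** By Theorem 1, $U$ maps $E$ onto $X_\eta$ or its real part, and either is a real Hilbert space. Take $\Phi$ to be a suitable positive multiple of $m_r\circ U$, and apply Lemma 5. For $r=2$, use instead the identity $D_h(a,b)=\frac12\|a-b\|^2$.

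Subspaces inherit (5) by restriction. Let $f_0=\frac1r\|\cdot\|^r$ on a quotient $E/N$. Its conjugate is the restriction of $f^*$ to $N^\perp$. Applying (4) twice shows that $\iota=\nabla f^*\circ\nabla f_0$ satisfies $D_f(\iota x,\iota y)=D_{f_0}(x,y)$. We may therefore use $\Phi\circ\iota$. □

We next consider targets that need not be Hilbertian or even metrizable. The key observation is that the Bregman energy of a linear harmonic extension can be computed exactly from its boundary values.

**Lemma 6.** *Let $(Z,d)$ be a finite metric space of Markov type 2 with constant $M$, and put $\Lambda=3M^2$. If $Z$ is a subset of a Hilbert space, put $\Lambda=1$ instead. Let $h$ be convex and continuously differentiable on a real Banach space $Y$. Suppose that $\emptyset\ne N\subsetneq Z$ and that $T:N\to Y$ satisfies $S_h(Ts,Tt)\le d(s,t)^2$.*

*For symmetric weights $w$ on $Z\times Z$ that vanish on the diagonal and are positive elsewhere, there is an extension $u^w:Z\to\operatorname{conv}T(N)$ of $T$, depending continuously on $w$, such that*

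$$\sum_{x,y\in Z}w_{xy}S_h(u^w_x,u^w_y)\le\Lambda\sum_{x,y\in Z}w_{xy}\,d(x,y)^2. \tag{9}$$

**Proof.** Put $V=Z\setminus N$ and $m_x=\sum_{s\in N}w_{xs}$ for $x\in V$. Regard $m$ as a diagonal matrix, and define $(\mathcal Lv)_x=\sum_{y\in V}w_{xy}(v_x-v_y)$. The matrix $m+\mathcal L$ is symmetric and positive definite. Let $\Gamma$ be its inverse.

For large $n$, the matrix $P=I-n^{-1}m^{-1}\mathcal L$ is stochastic and reversible with respect to $m$. Moreover,

$$\Gamma m=\bigl(I+n(I-P)\bigr)^{-1}=\frac1{n+1}\sum_{k\ge0}\Bigl(\frac n{n+1}\Bigr)^kP^k. \tag{10}$$

Thus, $\Gamma_{xy}\ge0$ and $\sum_y\Gamma_{xy}m_y=1$. Define $u=u^w$ by

$$u_s=Ts\quad(s\in N),\qquad u_x=\sum_{y\in V}\sum_{t\in N}\Gamma_{xy}w_{yt}\,Tt\quad(x\in V).$$

These are convex combinations that depend continuously on $w$. They satisfy $\sum_{y\in Z}w_{xy}(u_x-u_y)=0$ for every $x\in V$.

Introduce the symmetric nonnegative weights

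$$\widehat w_{st}=w_{st}+\sum_{x,y\in V}w_{sx}\Gamma_{xy}w_{yt},\qquad s,t\in N.$$

For any $v:Z\to Y^*$, summation by parts gives

$$\begin{aligned}\sum_{x,y\in Z}w_{xy}\langle v_x-v_y,u_x-u_y\rangle&=2\sum_{s\in N}\Bigl\langle v_s,\sum_{y\in Z}w_{sy}(Ts-u_y)\Bigr\rangle\\&=\sum_{s,t\in N}\widehat w_{st}\langle v_s-v_t,Ts-Tt\rangle .\end{aligned} \tag{11}$$

Taking $v_x=\nabla h(u_x)$, we see that the left side of (9) equals $\sum\widehat w_{st}S_h(Ts,Tt)$. It remains to prove

$$\sum_{s,t\in N}\widehat w_{st}\,d(s,t)^2\le\Lambda\sum_{x,y\in Z}w_{xy}\,d(x,y)^2. \tag{12}$$

*Case 1: $Z$ is a subset of a Hilbert space.* Let $\bar u$ be the extension constructed above for the inclusion map of $N$. Apply (11) first with $v=\bar u$ and then with $v_x=x$. We obtain

$$\sum\widehat w_{st}\|s-t\|^2=\sum w_{xy}\|\bar u_x-\bar u_y\|^2=\sum w_{xy}\langle x-y,\bar u_x-\bar u_y\rangle .$$

The Cauchy–Schwarz inequality gives (12) with $\Lambda=1$.

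*Case 2: $Z$ has Markov type 2.* We use the resolvent argument of Ball [7]. The geometric distribution in (10) has mean $n$, and $m_xP_{xy}=w_{xy}/n$ for $x\ne y$. Therefore,

$$\sum_{x,y\in V}m_x\Gamma_{xy}m_y\,d(x,y)^2\le M^2\sum_{x,y\in V}w_{xy}\,d(x,y)^2 .$$

Since $d(s,t)^2\le3\bigl(d(s,x)^2+d(x,y)^2+d(y,t)^2\bigr)$, the left side of (12) is at most

$$\sum_{N\times N}wd^2+3\sum_{N\times V}wd^2+3M^2\sum_{V\times V}wd^2+3\sum_{V\times N}wd^2 .$$

This proves (12) with $\Lambda=3M^2$. □

**Theorem 2.** *Let $(Q,h)$ be a regular target, and let $(Z,d)$ have Markov type 2 with constant $M$. Suppose that $\emptyset\ne N\subset Z$ and that $T:N\to Q$ satisfies $S_h(Ts,Tt)\le d(s,t)^2$. Then $T$ has an extension $\widetilde T:Z\to Q$ with*

$$S_h(\widetilde Tx,\widetilde Ty)\le\Lambda\,d(x,y)^2,\qquad x,y\in Z, \tag{13}$$

*where $\Lambda=3M^2$. If $Z$ is a subset of a Hilbert space, then one can take $\Lambda=1$.*

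**Proof.** Suppose first that $Z$ is finite and $N\ne Z$. Let $W$ be the simplex of symmetric nonnegative weights on $Z\times Z$ with zero diagonal and total mass one. Fix $\varepsilon>0$. For $w\in W$, let $u(w)$ be the extension from Lemma 6 for the weights $w_{xy}+\varepsilon$, $x\ne y$. Define

$$\phi(w,v)=\sum_{x,y}v_{xy}\Bigl(S_h\bigl(u_x(w),u_y(w)\bigr)-\Lambda\,d(x,y)^2\Bigr).$$

This function is continuous in $w$ and affine in $v$. Since $S_h\ge0$, inequality (9) gives $\phi(w,w)\le\varepsilon B$, where $B=\Lambda\sum_{x,y}d(x,y)^2$.

By Lemma 4, some $w^*$ satisfies $\phi(w^*,v)\le\varepsilon B$ for all $v\in W$. Concentrating $v$ on one unordered pair yields

$$S_h\bigl(u_x(w^*),u_y(w^*)\bigr)\le\Lambda\,d(x,y)^2+\varepsilon B$$

for all $x,y$. All values lie in the norm-compact set $\operatorname{conv}T(N)$. Letting $\varepsilon\to0$ along a suitable sequence proves (13).

For general $Z$, fix $s_0\in N$ and form the compact product

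$$\prod_{x\in Z}\bigl\{a\in Q:S_h(a,Ts_0)\le\Lambda\,d(x,s_0)^2\bigr\}.$$

For each finite $F\subset Z$ containing $s_0$, consider the elements that agree with $T$ on $F\cap N$ and satisfy (13) on $F$. They form a closed set, which is nonempty by the finite case. These sets have the finite intersection property, and any common element is the required extension. □

**Remark 2.** For $h=\frac12\|\cdot\|^2$ on a Hilbert space, the last assertion is Kirszbraun's theorem. The passage from the averaged inequality (9) to the pointwise inequality (13) uses only continuity in $w$. In [7,9], the corresponding step uses convexity or Lipschitz barycenters. Fixed point arguments for extension problems already appear in Debrunner and Flor [25].

In finite dimensions, we can identify exactly what is needed of the domain.

**Theorem 3.** *Let $f:\mathbb R^n\to\mathbb R$ be differentiable and strictly convex. The following are equivalent.*

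1. *$D_f$ is metrizable.*
2. *There is $\Lambda\ge1$ with the following property. For every regular target $(Q,h)$ and every nonempty $N\subset\mathbb R^n$, each $T:N\to Q$ with $S_h(Tx,Ty)\le S_f(x,y)$ has an extension $\widetilde T:\mathbb R^n\to Q$ with $S_h(\widetilde Tx,\widetilde Ty)\le\Lambda S_f(x,y)$.*
3. *The same holds for two-point sets $N$ and the single target $Q=\mathbb R$, $h(t)=t^2/2$.*

**Proof.** *(1) implies (2).* Let $d$ satisfy (5), so that $2d^2\le S_f\le2\kappa d^2$. Open $d$-balls are open in the Euclidean topology, by the triangle inequality and the continuity of $S_f$. They are bounded by (R1). By (3),

$$d\bigl(x,x+\lambda(y-x)\bigr)^2\le\kappa\lambda\,d(x,y)^2,\qquad 0\le\lambda\le1 .$$

Thus, the homothety with center $x$ and ratio $1/(4\kappa)$ maps $B_d(x,2\rho)$ into $B_d(x,\rho)$. Lebesgue measure therefore satisfies

$$0<|B_d(x,2\rho)|\le(4\kappa)^n|B_d(x,\rho)|<\infty .$$

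Hence $(\mathbb R^n,d)$ is doubling. By Lemma 3, it has Markov type 2 with some constant $M$. Theorem 2, applied to the metric $\sqrt{2\kappa}\,d$, gives the assertion with $\Lambda=3\kappa M^2$.

*(2) implies (3).* This is immediate.

*(3) implies (1).* Define

$$\delta(x,y)=\inf\sum_{i=1}^k\sqrt{S_f(x_{i-1},x_i)},$$

where the infimum runs over all finite chains from $x$ to $y$. Extend the two-point map $x\mapsto0$, $y\mapsto\sqrt{S_f(x,y)}$, and sum its increments along a chain. This gives $\delta^2\le S_f\le\Lambda\delta^2$. In particular, $\delta$ is a metric.

It remains to compare $D_f$ with $S_f$; related comparisons occur in the study of the engulfing property [26]. Put

$$\gamma(t)=\langle\nabla f(y+t(x-y))-\nabla f(y),x-y\rangle .$$

This function is nonnegative and nondecreasing on $[0,1]$, with $S_f(x,y)=\gamma(1)$ and $D_f(x,y)=\int_0^1\gamma$. Let $\varepsilon=1/(4\Lambda)$ and $z=y+(1-\varepsilon)(x-y)$. Then

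$$\gamma(1)\le2\Lambda\bigl(S_f(y,z)+S_f(z,x)\bigr)\le2\Lambda\bigl(\gamma(1-\varepsilon)+\varepsilon\gamma(1)\bigr).$$

Consequently, $\gamma(1-\varepsilon)\ge\varepsilon\gamma(1)$, and so $D_f\ge\varepsilon^2S_f$. Thus, (5) holds with $d=\varepsilon\delta$ and $\kappa=\Lambda/\varepsilon^2$. □

## 4. Application: Variational Inequality

We now return to the operator in problem (1). Convexity of its domain is not needed for the extension.

**Theorem 4.** *Let $C\subset E$ be nonempty, and let $A:C\to E^*$ satisfy (2) with $L>0$.*

- *(a) Suppose that $E$ lies on a Hilbertian scale and $f=\frac1r\|\cdot\|^r$. Then $A$ has an extension to $E$ that satisfies (2) with constant $\kappa^2L$, where $\kappa$ is given by Corollary 1.*
- *(b) Suppose that $D_f$ is Hilbertian with distortion $\kappa$, and that $(Q,f^*)$ is a regular target with $A(C)\subset Q$. Then $A$ has an extension $E\to Q$ that satisfies (2) with constant $2\kappa L$.*
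- *(c) Suppose that $E=\mathbb R^n$, that $f$ is differentiable, strictly convex and supercoercive, and that $D_f$ is metrizable. Then $A$ has an extension to $E$ that satisfies (2) with constant $c_fL$, where $c_f$ depends only on $f$.*

**Proof.** (a) Let $\Phi:E\to H$ be the bijection from Corollary 1, and put $\Psi=\Phi\circ\nabla f^*$. This is a bijection of $E^*$ onto $H$. By (4),

$$\|\Psi a-\Psi b\|^2\le D_{f^*}(a,b)\le\kappa\|\Psi a-\Psi b\|^2. \tag{14}$$

Hence $\Psi A\Phi^{-1}$ is $\sqrt{\kappa L}$-Lipschitz on $\Phi(C)$. Kirszbraun's theorem extends it to a map $B:H\to H$ with the same constant. By (5) and (14), the operator $\Psi^{-1}B\Phi$ has the required property.

(b) Adding (2) for $(x,y)$ and $(y,x)$ gives

$$S_{f^*}(Ax,Ay)\le2\kappa L\|\Phi x-\Phi y\|^2 .$$

Theorem 2 provides an extension satisfying the same inequality on $E$. Now use $D_{f^*}\le S_{f^*}$ and (5).

(c) Apply Theorem 3 to the regular target $(\mathbb R^n,f^*/L)$, and use $S_f\le2\kappa D_f$. □

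In the setting of (a), inequalities (5) and (14) also describe the whole class. The operators satisfying (2) for some $L$ are exactly the restrictions of the maps $\Psi^{-1}B\Phi$, with $B$ Lipschitz on $H$. Part (b) gives dimension-free constants on finite-dimensional subspaces of quotients of these spaces.

We also obtain a substitute for the Bregman projection.

**Corollary 2.** *If $D_f$ is Hilbertian with distortion $\kappa$ and $(C,f)$ is a regular target, then there is a retraction $R:E\to C$ with*

$$D_f(Rx,Ry)\le2\kappa\,D_f(x,y).$$

*In particular, for $1<p<\infty$ and $f=\frac1p\|\cdot\|^p$, every nonempty closed convex subset of $\ell_p$ admits such a retraction with constant $8p^*$.*

**Proof.** The identity of $C$ satisfies $S_f(x,y)\le2\kappa\|\Phi x-\Phi y\|^2$. Extend it by Theorem 2, and conclude as in Theorem 4(b). On $\ell_p$, Lemma 5 applied to each coordinate gives $\kappa=4p^*$, and (R3) applies. □

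For $p\ne2$, the corresponding statement for the norm is false, because $\ell_p$ has uncomplemented subspaces [4].

The convergence analysis in [3] uses a Lipschitz-type inequality for the bifunction $g(x,y)=\langle Ax,y-x\rangle$:

$$g(x,y)+g(y,z)\ge g(x,z)-c_1D_f(y,x)-c_2D_f(z,y).$$

Taking $z=x$ and $c=\max\{c_1,c_2\}$ gives

$$\langle Ax-Ay,x-y\rangle\le c\,S_f(x,y). \tag{15}$$

Our description of the class (2) shows that this is a separate requirement.

**Proposition 1.** *Let $E$ lie on a Hilbertian scale, and let $f=\frac12\|\cdot\|^2$. Suppose that (15) holds, with a single constant $c$, for every $A:E\to E^*$ satisfying (2) with $L=1$. Then $E$ is isomorphic to a Hilbert space.*

**Proof.** Write $d(x,y)=\|\Phi x-\Phi y\|$ and $d_*(a,b)=\|\Psi a-\Psi b\|$. Suppose that $d_*(a,b)\le\kappa^{-1/2}d(x,y)$. There is a $\kappa^{-1/2}$-Lipschitz affine map $B$ of $H$ that sends $\Phi x,\Phi y$ to $\Psi a,\Psi b$. The operator $\Psi^{-1}B\Phi$ satisfies (2) with $L=1$, so

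$$\langle a-b,x-y\rangle\le c\,S_f(x,y). \tag{16}$$

First, fix $x\ne y$. Take $b=0$, and let $a$ be the norming functional of $x-y$ scaled to have norm $\kappa^{-1/2}d(x,y)$. This choice is allowed because $d_*(a,0)\le\|a\|$. Then (16) gives

$$\|x-y\|\le2c\kappa^{3/2}d(x,y).$$

Next, fix $a\ne b$. Take $y=0$, and let $x$ be a norming vector of $a-b$ scaled to have norm $2\kappa d_*(a,b)$. This choice is allowed because $d(x,0)^2\ge\|x\|^2/(2\kappa)$. Since $S_f(x,0)=\|x\|^2$, inequality (16) gives $\|a-b\|\le2c\kappa\,d_*(a,b)$. For arbitrary $x,y$, it follows that

$$2d(x,y)^2\le S_f(x,y)\le\|\nabla f(x)-\nabla f(y)\|\,\|x-y\|\le2c\kappa\,d(x,y)\|x-y\| .$$

Thus, $D_f(x,y)$ is comparable to $\|x-y\|^2$. Therefore, $\|x+v\|^2+\|x-v\|^2-2\|x\|^2$ is comparable to $\|v\|^2$. Induction on Rademacher sums shows that $E$ has type 2 and cotype 2, and Kwapień's theorem [27] completes the proof. □

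## 5. Examples

The following examples show the limits of the preceding results.

**Example 1.** *The Bregman projection need not be Lipschitz for $D_f$.*

Let $f(x)=(x_1^4+x_2^4)/4$ and $C=\{x\in\mathbb R^2:x_1=x_2\}$. The Bregman projection is $\Pi x=(u,u)$, where $2u^3=x_1^3+x_2^3$. For $x=(1,-1)$ and $y=(1+\varepsilon,-1)$, we obtain

$$D_f(\Pi y,\Pi x)\ge\tfrac12\varepsilon^{4/3},\qquad D_f(y,x)=O(\varepsilon^2)\quad(\varepsilon\downarrow0).$$

Nevertheless, Corollary 2 provides another retraction with constant $32$.

**Example 2.** *Extension can fail for a strongly monotone affine operator on a half-plane.*

Let $\mu$ be a 1-periodic, nonatomic, singular measure on $\mathbb R$ with full support and mass one per period. Choose a periodic $C^1$ function $\beta$ with $\beta''=\mu-ds$ as distributions. For $k\ge1$, choose a smooth function $\chi_k$ with values in $[0,1]$, supported in $(2^{-k-1},2^{-k})$, such that $\chi_k(t_k)=1$ for some $t_k$.

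Put $\beta_k(s)=\varepsilon_k^2\beta(s/\varepsilon_k)$. Then $\beta_k''=\mu_k-ds$, where $\mu_k$ is a rescaling of $\mu$. Since $1-\chi_k\ge0$, Taylor's formula gives $(\chi_k')^2\le2\|\chi_k''\|_\infty(1-\chi_k)$. We may therefore choose $\varepsilon_k$ so small that, for all $s,t$,

$$|\chi_k''(t)\beta_k(s)|\le\tfrac12,\qquad \bigl(\chi_k'(t)\beta_k'(s)\bigr)^2\le\tfrac14\bigl(1-\chi_k(t)\bigr),$$

and the $C^1$ norm of $\chi_k(t)\beta_k(s)$ is at most $2^{-k}$. Define

$$f(s,t)=\tfrac12(s^2+t^2)+\sum_{k\ge1}\chi_k(t)\beta_k(s).$$

On the $k$th strip, the second distributional derivative in the direction $(a,b)$ is

$$a^2\bigl(1-\chi_k+\chi_k\mu_k\bigr)+2ab\,\chi_k'\beta_k'+b^2(1+\chi_k''\beta_k)\ge\tfrac14b^2 .$$

Applying this to partial sums and passing to the limit shows that $f-t^2/8$ is convex. On each horizontal line, the second derivative of $f$ is a positive measure with full support. Hence $f$ is strictly convex. Its gradient is uniformly continuous, and it differs from a positive definite quadratic by a bounded function. Thus, $f$ is Legendre, supercoercive, totally convex, uniformly Fréchet differentiable and bounded on bounded sets, as required in [3].

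On $C=\{(s,t):t\le0\}$, both $f$ and $f^*$ equal $\frac12|\cdot|^2$, and both gradients are the identity. Therefore, $Ax=x-(0,3)$ satisfies (2) on $C$ with $L=1$.

Suppose that an extension $\widetilde A$ satisfies (2) on $\mathbb R^2$ with some constant $L'$. Put $o=(0,-3)$ and $\psi(a)=\min\{|a-o|,1\}$. If $|a-o|\le1$, then the unit disc around $a$ lies in $C$, and (3) gives $S_{f^*}(a,b)\ge\min\{|a-b|,1\}^2$. It follows that $|\psi(a)-\psi(b)|^2\le S_{f^*}(a,b)$ for all $a,b$. Consequently, $\xi=\psi\circ\widetilde A$ satisfies

$$|\xi(x)-\xi(y)|\le\sqrt{L'S_f(x,y)} .$$

In particular, $\xi$ is continuous. For every partition of $[0,1]$ into intervals $I_j$, we obtain

$$|\xi(1,t_k)-\xi(0,t_k)|\le\sqrt{L'}\sum_j\sqrt{|I_j|\,\mu_k(I_j)} .$$

Given $\tau>0$, singularity provides a finite union of intervals $G\subset[0,1]$ with $|G|<\tau$ and $\mu_k([0,1]\setminus G)<\tau$. For the corresponding partition, the Cauchy–Schwarz inequality bounds the sum by $\sqrt{\tau\mu_k([0,1])}+\sqrt\tau$. Hence $\xi(1,t_k)=\xi(0,t_k)$. Letting $k\to\infty$ contradicts $\xi(1,0)=1$ and $\xi(0,0)=0$.

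**Example 3.** *Condition (2) does not imply (15), even for a monotone operator on an interval.*

Let $f(x)=x^4/4$, $C=[-\frac12,\frac12]$, and $Ax=1+x|x|$. Since $(f^*)''\le1$ on $A(C)$, Lemma 5 gives

$$D_{f^*}(Ax,Ay)\le\tfrac12\bigl(x|x|-y|y|\bigr)^2\le4D_f(x,y).$$

However, (15) with $x=t>0$ and $y=0$ would require $t^3\le ct^4$ for all small $t$.

## 6. Conclusions

For powers of the norm on a Hilbertian scale, we proved that the Bregman distance is equivalent to a squared Hilbert distance after a bijective change of variables. The operators satisfying (2) are then precisely the Lipschitz maps of Hilbert space in these variables, and they extend from arbitrary sets. We also obtained a Kirszbraun theorem with constant one for regular Bregman targets and a characterization of the finite-dimensional domains from which maps into all such targets extend. Example 2 shows that the usual assumptions on $f$ alone do not suffice.

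The extensions need not be monotone outside the original domain, and we make no claim about convergence of the method in [3] under (2) alone. We do not know whether Corollary 2 holds for every closed convex subset of every space on a Hilbertian scale.
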